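# Learning potential maximizers in cellular learning automata at a near-optimal, size-independent rate on bounded-degree minor-free graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cellular learning automata model networks whose components learn from local reinforcements. When the local rules admit a potential, the multi-reinforcement model of Vafashoar and Meybodi converges to the set of compatible points. That result needs each cell to observe its neighbors, gives no rate, and allows limits of low potential. This paper introduces a synchronous model in which a cell observes only its own noisy reinforcements and knows only bounds on the degree and on the number of super-actions. Each cell holds a super-action, which it plays in all but a vanishing fraction of the steps. For every potential rule on a finite graph, the held super-actions almost surely settle on one global maximizer of the potential. On bounded-degree graphs that exclude a fixed minor, such as planar graphs, their expected loss of potential per cell after $t$ steps is $O(t^{-1/2}\log^{12}t)$, whatever the number of cells. The exponent $1/2$ cannot be improved even for one isolated automaton. The bound counts interactions with the environment. The local computation is not polynomial, which is unavoidable unless NP ⊆ BPP.

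**Keywords:** Learning automata, Cellular learning automata, Potential games, Graph separators

## 1. Introduction

A learning automaton (LA) improves its decisions by trial and error in a random environment [1]. A cellular learning automaton (CLA) places an LA at every vertex of a graph and lets the reinforcement of each depend on its neighbors [2]. Vafashoar and Meybodi [3] studied automata that choose subsets of actions, called super-actions. Their Theorem 2 states that their model, MCLA, converges to the set of compatible points (Nash equilibria) when the local rules form a potential game [4]. It does not say which equilibrium is reached or how fast, and it assumes that cells see the actions of their neighbors.

Finite-time results are known for reaching some approximate equilibrium. Song, Mei and Bai [5] use $\tilde O(\varepsilon^{-3})$ samples with players who take turns. Panageas et al. [6] and Dong, Wang and Yu [7] obtain $O(\varepsilon^{-5})$ with no-regret dynamics, in congestion games and potential games respectively. These bounds do not need a sparse graph, but they grow polynomially with the number $n$ of players and do not guarantee a high potential.

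Global maximizers of the potential are selected by log-linear learning and its payoff-based variants [8]. The general time bound of Maddux, Ouhamma and Kamgarpour [9] is exponential in $n$. Times independent of $n$ were proved for two-action coordination games by Young [10]. The closest result is that of Hutchcroft, Rospuskova and Tamuz [11]. For the pure coordination game with observed neighbors, they show that lazy logit dynamics become nearly efficient in bounded time on amenable families of bounded degree, including planar graphs. For general rules, however, logit dynamics at a fixed temperature need $\exp(\Omega(1/\varepsilon))$ steps to bring the loss per cell down to $\varepsilon$ (Section 4.3).

This paper shows that $\tilde O(\varepsilon^{-2})$ steps suffice, independently of $n$, and that this is optimal up to logarithmic factors. The result holds for every potential rule with boundedly many super-actions on a bounded-degree graph excluding a fixed minor. The cells share a clock and observe only their own noisy reinforcements. On every finite graph, the same automaton settles almost surely on a single global maximizer, even when there are ties.

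The construction uses the interactions themselves as communication channels. An interaction of strength $\eta$ costs about $\eta$ to ignore, and it carries about $\eta^2$ bits per step in each direction. The main new step, Lemma 5, shows that these two quantities match on minor-free graphs. A set of cells either can be split cheaply or has enough bandwidth to report to one of its members.

Several tools are borrowed. Signalling through rewards is used in multi-player bandits [12]. Merging clusters along heavy edges is used in [13], and alternating it with splitting in [14]. Chang [15] combines such decompositions with routing when communication links of equal bandwidth are given. Counting boundary edges as demand follows [16], and random delays come from [17]. Lemma 4 is the argument of Alon, Seymour and Thomas [18] with vertex costs added; for planar graphs such a bound is due to Djidjev [19].

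## 2. Preliminaries

### 2.1. Cellular learning automata with potential local rules

The cells are the $n$ vertices of a graph $G=(V,E)$ of maximum degree at most $\Delta\ge1$. Cell $i$ has a set $A_i$ of at most $M$ super-actions, where $M\ge2$. At step $t$ the cells simultaneously choose a configuration $\sigma(t)\in\prod_iA_i$, and each receives a bounded vector of reinforcements.

We use only the sum of this vector, scaled by a common constant to a reward $r_i(t)\in[0,1]$. Given the past and $\sigma(t)$, its mean is $u_i(\sigma(t))$, where $u_i$ depends only on cell $i$ and its neighbors. The noise may be correlated across cells. The local rules are *potential* if some function $\psi$ satisfies

$$u_i(\alpha,\sigma_{-i})-u_i(\sigma)=\psi(\alpha,\sigma_{-i})-\psi(\sigma)\qquad\text{for all } i,\ \alpha\in A_i,\ \sigma. \tag{1}$$

The *deficit* of $\sigma$ is $D(\sigma)=\max\psi-\psi(\sigma)$. Changing one cell changes $\psi$ by at most 1, so $D\le n$. The *gap* of cell $i$ is $g_i(\sigma)=\max_\alpha u_i(\alpha,\sigma_{-i})-u_i(\sigma)$. A configuration is compatible if all gaps vanish.

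Color $G$ properly with $\Delta+1$ colors. If all cells of one color switch to best responses, $\psi$ rises by the sum of their gaps. Hence

$$\sum_i g_i(\sigma)\le(\Delta+1)D(\sigma). \tag{2}$$

### 2.2. Binary coordinates

Let $a=\lceil\log_2M\rceil$ and $p=a(\Delta+1)$. Each cell fixes a map from $\{\pm1\}^a$ onto $A_i$, and so controls $a$ binary *coordinates*. The functions $u_i$ and $\psi$ become multilinear polynomials in the coordinates. Write $\hat u_i(S)$ and $\hat\psi(S)$ for the coefficients of the term indexed by a set $S$ of coordinates.

The polynomial $u_i$ has at most $p$ variables, and $|\hat u_i(S)|\le1$. By Eq. (1), $\psi-u_i$ does not depend on the coordinates of $i$. Therefore

$$\hat\psi(S)=\hat u_i(S)\quad\text{whenever $S$ contains a coordinate of $i$.} \tag{3}$$

Thus each cell takes part in at most $2^p$ nonzero terms of $\psi$, and the cells of such a term are pairwise adjacent (compare [20]).

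### 2.3. Excluded minors

A graph has a $K_h$ minor, $h\ge3$, if it contains $h$ disjoint, connected, pairwise adjacent vertex sets. Having no $K_h$ minor is preserved by deletions and by contraction of connected sets. Planar graphs have no $K_5$ minor. By a theorem of Mader [21], every graph without a $K_h$ minor has a vertex of degree at most $\gamma=2^h$. Removing such vertices one at a time orients the edges with all out-degrees at most $\gamma$.

## 3. A signalling cellular learning automaton

The proposed model is called SCLA. Each cell holds a value of its coordinates, called its *anchor*, which is initially arbitrary. Time is divided into epochs $k=k_0,k_0+1,\dots$, and in epoch $k$ we put

$$\varepsilon=2^{-k},\qquad\kappa=k^3.$$

An epoch begins with $T_k$ learning steps, at the end of which the anchors are revised. The cells then play their anchors for $kT_k$ steps. The constant $k_0=k_0(\Delta,M)$ is taken large enough for the estimates in this section and in Section 4.1.

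### 3.1. Slots and words

The learning steps are grouped into blocks of $k+1$ steps, one for each *level* $L\in\{1,2,4,\dots,2^k\}$. A *tick* consists of $k^64^k$ blocks. At level $L$, a tick is divided into $L^2$ *slots*, each containing $N_L=k^6/(L\varepsilon)^2$ steps of that level.

A *word* is a string of $k^5$ bits. For each level we fix a codebook that assigns signs $C_L(y,1),\dots,C_L(y,N_L)$ to each word $y$, such that

$$\Big|\frac1{N_L}\sum_s\prod_{y\in Y}C_L(y,s)\Big|\le2^{-p-4}L\varepsilon \tag{4}$$

for every nonempty set $Y$ of at most $2p$ words. By Hoeffding's inequality, independent uniform signs violate Eq. (4) for a given $Y$ with probability at most $2\exp(-2^{-2p-9}k^6)$. There are $2^{O(k^5)}$ such sets, so a codebook exists. All cells use the lexicographically first one, and no shared randomness is needed.

At the start of the epoch each cell draws a *tag* of $k^4$ random bits. Before every slot it chooses a message. Its $l$-th coordinate is given the word (tag, $l$, message) and runs through the signs of that word. From its rewards $r(1),\dots,r(N_L)$ in the slot, the cell computes

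$$R(Y)=\frac1{N_L}\sum_s r(s)\prod_{y\in Y}C_L(y,s)$$

for all sets $Y$ of at most $p$ words. It *hears* a word if that word belongs to some $Y$ with $|R(Y)|>L\varepsilon/8$.

### 3.2. Links and clusters

In the first slot of level 1 all messages are empty, so a set $Y$ describes a set $S$ of coordinates. A cell rounds $R(Y)$ to the nearest multiple $c_S$ of $\varepsilon/4$. It *keeps* the term $(S,c_S)$ if its own tag is the smallest tag occurring in $Y$ and $|c_S|\ge\varepsilon$. In the second slot of level 1 it announces its kept terms.

Two cells are joined by a *link* $e$ if some kept term involves both. The *strength* $L_e$ is the largest level $L$ such that one of these terms has $|c_S|\ge L\varepsilon$. In each slot of level $L_e$, the link is used to carry one *packet* of $O(k^4)$ bits in each direction. A message holds up to $\Delta$ packets, each addressed by the tag of its recipient.

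For disjoint sets of cells $S$ and $S'$, define the *cost* and the *capacity*

$$w(S,S')=\sum_eL_e,\qquad q(S,S')=\sum_eL_e^2,$$

where both sums run over the links between $S$ and $S'$. For $v\in B\subseteq V$, define the *demand* $d_B(v)=1+w(\{v\},V\setminus B)$, and extend it additively to subsets of $B$. Write $\delta(B)=d_B(B)$. The set $B$ is *routable* with *root* $o\in B$ if

$$d_B(S)\le\kappa\,q(S,B\setminus S)\qquad\text{for all }S\subseteq B\setminus\{o\}. \tag{5}$$

Singletons are routable, and every routable set is connected by links. Taking $S=B\setminus\{o\}$ gives

$$\delta(B)\le\kappa\Delta4^k+1+\Delta2^k\le8^k. \tag{6}$$

By the max-flow min-cut theorem, Eq. (5) provides an integral acyclic flow $f$ inside $B$ that sends $d_B(v)$ from each $v\ne o$ to $o$, with $f_e\le\kappa L_e^2$.

The cells maintain a partition of $V$ into routable *clusters*, starting from singletons. A link between different clusters is *cut*. Each cell knows whether it is a root, which of its links are cut, and the flow on its other links.

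### 3.3. Crossings and exchanges

A *crossing* lasts one tick. During it, each link $e$ carries up to $L_e$ packets in each direction.

In an *exchange*, each cell $v$ of a cluster $B$ sends $d_B(v)$ packets, possibly blank, to the root and receives one reply to each. Cut links are ignored. Put $m=k^5$, and call $m$ consecutive slots of level $L_e$ a *frame* of $e$. The frames tile the time axis and last $m/L_e^2$ ticks each. Let $F_v$ be the total flow out of $v$. Packets move independently, as follows.

1. A packet is *due* at its origin at a time drawn uniformly from the multiples of $m4^{-k}$ in $[0,\kappa m)$, measured in ticks. It carries its due time with it.
2. At $v\ne o$ it picks an outgoing link $e$ with probability $f_e/F_v$.
3. It is sent in the frame of $e$ that follows the frame containing its due time. It is due at the other end exactly $2m/L_e^2$ ticks after it was due at $v$.

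The exchange *fails* if more than $m$ packets are assigned to one frame of a link, or if a packet is due at the root later than $3k^{13}$ ticks. During the next $3k^{13}$ ticks the replies retrace the same slots in reverse order.

### 3.4. The learning procedure

Figure 1 gives the learning part of an epoch. The *record* of a cell lists its name, its anchor, the kept terms involving it, and the strengths and endpoint names of its links.

```
Draw tags, estimate and announce terms, and form the links.
Make every cell a cluster.
Repeat for k^2 phases:
  1. Each cell draws a fresh name of k^4 random bits.
     Crossing: linked cells trade names.
     Exchange: records go to the root, which tosses a fair coin
     and replies with its name and the coin.
  2. Crossing: linked cells trade the names and coins of their roots.
     Exchange: these go to the root. The root of a cluster A picks
     an adjacent cluster B, if any, that maximizes w(A,B).
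     A joins B if A has tails, B has heads, and w(A,B) >= |A|.
     In that case the replies hand the |A| records of A to the
     ends of the links from A to B, at most L_e for each link e.
  3. Crossing: these records enter B.
     Exchange: they go to the root of B. Every root whose cluster
     has not joined another now knows the union X of its cluster
     and the clusters that joined it. It finds a partition of X
     into routable sets with the least total cost between parts,
     together with roots and flows. It replies with one
     instruction packet for each cell of X.
  4. Crossing: instructions return over the links the records used.
     Exchange: they go to the old root, which distributes them.
     All cells then adopt the new clusters.
Final stage:
  Draw and trade fresh names, and send the records to the roots.
  The root of B maximizes the sum of the kept terms lying inside B.
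  If the old anchors are within 2^(p+2)*eps*|B| of this maximum,
  it replies with them. Otherwise it replies with a maximizer.
  The replies are the new anchors.
```
*Figure 1. Pseudocode for the learning part of epoch $k$ of SCLA.*

The packets of steps 2–4 fit into the exchanges, because $d_B(v)$ allows one packet for $v$ itself and $L_e$ packets for each cut link $e$ at $v$. Ties are broken by fixed rules that use the names only through their order and do not use the coins. Missing, malformed or excess data are replaced by defaults or dropped, so the automaton is defined on every history. The schedule is deterministic, and

$$T_k=\Theta(k^{22}4^k). \tag{7}$$

The automaton does not depend on $n$, $G$ or $h$.

## 4. Convergence analysis of SCLA

### 4.1. Reliability of the signalling

In this subsection $G$ is any graph of degree at most $\Delta$, and constants depend only on $\Delta$ and $M$.

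**Lemma 1.** Consider a slot of level $L$, and suppose that cell $i$ and its neighbors have distinct tags. Put $\theta(Y)=\hat u_i(S)$ if $Y$ is the set of words of a set $S$ of their coordinates, and $\theta(Y)=0$ otherwise. Conditionally on the past, with probability at least $1-2^{-k^4}$,

$$|R(Y)-\theta(Y)|\le L\varepsilon/8\qquad\text{for all sets $Y$ of at most $p$ words.} \tag{8}$$

*Proof.* Let $Y_S$ be the set of words of $S$. Replacing the rewards by their conditional means turns $R(Y)$ into

$$\sum_S\hat u_i(S)\,\frac1{N_L}\sum_s\prod_{y\in Y\triangle Y_S}C_L(y,s).$$

The words are distinct, so at most one $S$ has $Y_S=Y$, and it contributes $\theta(Y)$. By Eq. (4), the other terms contribute at most $L\varepsilon/16$ in total. By Azuma's inequality, the noise contributes more than $L\varepsilon/16$ with probability at most $2\exp(-k^6/512)$. A union bound over the $2^{O(k^5)}$ sets $Y$ finishes the proof. ∎

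Say that a cell has a *fault* in a slot if the assumption on tags or Eq. (8) fails for it. A cell without a fault hears only words that were really sent. By Eq. (3), it hears every cell with which it shares a term satisfying $|\hat\psi(S)|>L\varepsilon/4$.

**Lemma 2.** An exchange in a routable cluster fails with probability at most $2^{-k^4}$.

*Proof.* By induction along the acyclic flow, the expected number of packets visiting $v\ne o$ is $F_v$, and the expected number using link $e$ is $f_e$.

Given its route, the due time of a packet at the tail of $e$ is a fixed shift of its starting time. It therefore lies in a given frame with probability at most $1/(\kappa L_e^2)$, so each frame has expected load at most 1. Since the packets are independent, the load exceeds $m$ with probability at most $1/m!$. By Eq. (6), the cluster has $2^{O(k)}$ frames in the allotted time.

Now give link $e$ the length $1/L_e^2$, and put $\lambda=1/(4\kappa\Delta)$. Let $Z_v$ be the expected sum, over the packets visiting $v$, of $\exp(\lambda\cdot\text{length travelled up to }v)$. We claim that $Z_v\le2F_v$ for $v\ne o$. By induction and $e^x\le1+2x$ on $[0,1]$,

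$$Z_v\le d_B(v)+\sum_{e\text{ into }v}2f_e\Big(1+\frac{2\lambda}{L_e^2}\Big)\le d_B(v)+2\big(F_v-d_B(v)\big)+1\le2F_v .$$

The same computation bounds the sum for the packets arriving at $o$ by $2\delta(B)$. By Markov's inequality, some route is longer than $k^8$ with probability at most $2\cdot8^k\exp(-k^5/(4\Delta))$. Otherwise every packet is due at the root by time $\kappa m+2mk^8\le3k^{13}$. The two failure probabilities add up to at most $2^{-k^4}$. ∎

In a large network some faults will occur, so their effects have to be confined. We compare each epoch with an *ideal run*. This run starts from the same anchors and uses the same tags, names and coins, with three changes:

- Tags and names are extended to infinite random strings, so they are distinct.
- A cell with a fault in the first slot of level 1 uses the exact coefficients of $u_i$ in place of its estimates.
- Each kept term is announced to all its cells, and all crossings and exchanges deliver their packets.

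In the ideal run, for nonempty $S$,

$$|c_S-\hat\psi(S)|\le\varepsilon/4\ \text{ if $S$ is kept},\qquad|\hat\psi(S)|\le2\varepsilon\ \text{ otherwise}. \tag{9}$$

Hence kept terms are nonzero terms of $\psi$, and every link is an edge of $G$. Moreover, the ends of a link $e$ share a term with $|\hat\psi(S)|\ge\frac34L_e\varepsilon$. So in the real run they hear each other at level $L_e$ unless one of them has a fault.

**Lemma 3.** The expected number of cells whose new anchor differs between the real run and the ideal run is at most $\varepsilon n$.

*Proof.* By Lemma 1, a given cell has a fault during the epoch with probability at most $2^{O(k)-k^4}$. Call a cell *sound* at the start of a phase if its terms, links, cut links, root status and flows agree with the ideal run. Let $x_j$ be the expected number of unsound cells at the start of phase $j$. A cell is initially sound if neither it nor a neighbor has a fault. Thus $x_1\le n2^{O(k)-k^4}$.

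Fix a phase, and consider the graph whose vertices are the ideal clusters, adjacent when a link joins them. The *region* of cell $i$ is the union of the clusters within distance 4 of its cluster. By Eq. (6), each cluster has at most $8^k$ cells and at most $8^k$ adjacent clusters. So each region has $2^{O(k)}$ cells and, by symmetry, each cell lies in the regions of $2^{O(k)}$ cells.

Suppose that all cells in the region of $i$ are sound, have no fault and have distinct real names. Suppose also that no exchange of these clusters fails. Clusters affect one another only in the four crossings. By induction on $l$, every cluster within distance $4-l$ performs step $l$ of Figure 1 as in the ideal run. Hence $i$ is sound at the start of the next phase.

Names, routes and starting times use fresh randomness. A union bound over pairs of names, together with Lemma 2, therefore gives

$$x_{j+1}\le2^{O(k)}\big(x_j+n2^{-k^4}\big).$$

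The same bound applies to the final stage. After $k^2+1$ applications we obtain $n2^{O(k^3)-k^4}\le\varepsilon n$. ∎

### 4.2. The cost of the clusters

In this subsection $G$ has no $K_h$ minor. We study the ideal run, conditionally on the kept terms.

**Lemma 4.** Let $\Gamma$ be a graph without a $K_h$ minor. Give its vertices nonnegative weights of total $\delta>0$, and costs $x_v\ge0$ with $\sum_vx_v^2\le s^2$, where $s>0$. Then removing some vertex set of cost at most $h^2s$ leaves only components of weight at most $\delta/2$.

*Proof.* Call a set *heavy* if its weight exceeds $\delta/2$. Suppose that removing any set of cost at most $h^2s$ leaves a heavy component. Consider systems of disjoint connected sets $H,Q_1,\dots,Q_l$ with the following properties:

- $H$ is heavy, and the $Q_j$ are pairwise adjacent.
- Every outside neighbor of $H$ lies in some $Q_j$.
- For each $j$, the neighbors of $H$ in $Q_j$ have total cost at most $hs$.

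The heavy component of $\Gamma$ gives such a system with $l=0$. Choose a system with $|H|$ minimal, and discard the $Q_j$ that are not adjacent to $H$. Then $l\le h-2$, since there is no $K_h$ minor.

If $Y\subseteq H$ costs at most $hs$, then $Y$ and the outside neighbors of $H$ together cost at most $h^2s$. Their removal leaves a heavy component. This component meets $H$, so it is a component of $H\setminus Y$.

For $v\in H$, let $\ell_j(v)$ be the least cost of a path in $H$ from $v$ to a neighbor of $Q_j$, counting both ends. Suppose that some $v$ has $\ell_j(v)\le s$ for all $j$. The union $Y$ of $v$ and these paths is connected, costs at most $hs$, and is adjacent to every $Q_j$. Adding $Y$ as $Q_{l+1}$ and replacing $H$ by the heavy component of $H\setminus Y$ contradicts minimality. So there is no such $v$.

Put $Y_j(y)=\{v\in H:\ell_j(v)-x_v\le y<\ell_j(v)\}$. The cost of $Y_j(y)$, integrated over $y\in[0,s]$, is at most $\sum_vx_v^2\le s^2$. Choose $y_j\in[0,s]$ for which it is at most $s$. Let $Y=\bigcup_jY_j(y_j)$, and let $H'$ be the heavy component of $H\setminus Y$.

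A vertex of $H'$ has $\ell_j\le y_j$ if it is adjacent to $Q_j$ or to a vertex of $H$ with $\ell_j\le y_j$, since otherwise it would lie in $Y_j(y_j)$. Thus, if $H'$ is adjacent to $Q_j$, then $\ell_j\le s$ throughout $H'$. It follows that $H'$ is not adjacent to some $Q_j$.

Move into this $Q_j$ all components of $H\setminus H'$ that are adjacent to it. There is at least one. What remains of $H$ is connected and contains $H'$, and its neighbors in the enlarged $Q_j$ all lie in $Y$. This again contradicts minimality. ∎

**Lemma 5.** Let $\alpha=3h^2\sqrt{\Delta/\kappa}$, and let $k$ be large in terms of $\Delta$ and $h$. Every set $X$ of at most $8^k$ cells can be partitioned into routable sets so that the links between the parts cost at most $10k\alpha\,\delta(X)$.

*Proof.* We first show that a non-routable set $B$ has a nonempty proper subset $S$ with

$$w(S,B\setminus S)\le\alpha\min\{d_B(S),\,d_B(B\setminus S)\}. \tag{10}$$

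Write $d=d_B$, $\delta=\delta(B)$ and $q(S)=q(S,B\setminus S)$. For each $o\in B$ there is a set $S_o\subseteq B\setminus\{o\}$ with $\kappa q(S_o)<d(S_o)$. If $d(S_o)\le2\delta/3$ for some $o$, then $S_o$ satisfies Eq. (10), because $w\le q$ and $2/\kappa\le\alpha$.

Otherwise the sets $P=B\setminus S_o$ cover $B$, and each satisfies

$$d(P)<\delta/3,\qquad q(P)<\delta/\kappa. \tag{11}$$

Cut capacities obey $q(P\setminus P')+q(P'\setminus P)\le q(P)+q(P')$. So when two sets of the cover intersect, their intersection can be removed from one of them without increasing its capacity. Repeating this gives a partition of $B$ that satisfies Eq. (11). Splitting each part into its connected components preserves Eq. (11).

Contract each part $P$ to a vertex of weight $d(P)$ and cost $x_P=w(P,B\setminus P)$. At most $\Delta|P|$ links leave $P$, so the Cauchy–Schwarz inequality gives

$$\sum_Px_P^2\le\sum_P\Delta|P|\,q(P)\le\Delta\delta^2/\kappa .$$

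Apply Lemma 4 with $s=\delta\sqrt{\Delta/\kappa}$, and delete all links leaving the parts that it removes. These links cost at most $\alpha\delta/3$, and every remaining component of $B$ has demand at most $\delta/2$. Some union $S$ of these components has $\delta/3\le d(S)\le2\delta/3$. This proves Eq. (10).

Starting from $X$, split non-routable parts according to Eq. (10) until none is left. Put $\varphi(y)=y\log_2y$ and $\Psi=\sum_B\varphi(\delta(B))$, where the sum runs over the current parts. Every part has $1\le\delta(B)\le8^k(1+\Delta2^k)\le2^{5k}$, and $\varphi'\le7k$ in this range.

Consider a split of cost $x$ whose sides have demands $y_1\le y_2$ before the split. The new parts have total demands $y_1+x$ and $y_2+x$. Since $\varphi(y_1+y_2)-\varphi(y_1)-\varphi(y_2)\ge y_1$, the sum $\Psi$ falls by at least

$$y_1-14kx\ge x(1/\alpha-14k)\ge x/(2\alpha).$$

The last step holds for large $k$ because $\alpha=O(k^{-3/2})$. Initially $\Psi\le5k\,\delta(X)$, and $\Psi$ is never negative. The total cost is therefore at most $10k\alpha\,\delta(X)$. ∎

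**Lemma 6.** For $k$ large in terms of $\Delta$ and $h$, the total cost $W$ of the cut links after the last phase satisfies $\mathbb E\,W\le(8\gamma+1)n$.

*Proof.* Consider a phase that starts with cut cost $W_0$. Let $\mu_A=\max_Bw(A,B)$, with $\mu_A=0$ if $A$ has no adjacent cluster. The graph of clusters is a minor of $G$, so it has an orientation with out-degrees at most $\gamma$. Hence $\sum_A\mu_A\ge W_0/\gamma$.

The clusters with $\mu_A<|A|$ contribute at most $n$ to this sum. Every other cluster joins its chosen neighbor with probability $1/4$, and different joins absorb different links. So the cost $W_1$ of the links between the unions $X$ satisfies

$$\mathbb E\,W_1\le\Big(1-\frac1{4\gamma}\Big)W_0+\frac n4 .$$

The joining condition and Eq. (6) give $|X|\le|B|+\sum_Aw(A,B)\le\delta(B)\le8^k$. Lemma 5 therefore applies to each union. Repartitioning adds cost at most $10k\alpha\sum_X\delta(X)=10k\alpha(n+2W_1)$.

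For large $k$ we have $10k\alpha\le1/(16\gamma)$. The expected cost at the end of the phase is then at most $(1-\frac1{8\gamma})W_0+n$. The initial cost is at most $\Delta2^kn$, so

$$\mathbb E\,W\le8\gamma n+\Big(1-\frac1{8\gamma}\Big)^{k^2}\Delta2^kn\le(8\gamma+1)n .\qquad∎$$

### 4.3. Convergence and optimality of the rate

**Theorem 1.** Consider a CLA with potential local rules, degree at most $\Delta$, and at most $M$ super-actions per cell. Let every cell run SCLA, and let $\bar\sigma(t)$ be the configuration of the anchors at step $t$.

(a) The cells play $\bar\sigma(t)$ outside a deterministic set of steps, which contains $O(t/\log t)$ of the first $t$ steps.

(b) With probability one, there is a global maximizer $\sigma^*$ of $\psi$ such that $\bar\sigma(t)=\sigma^*$ for all large $t$. In particular, the empirical frequencies of play converge to the single pure compatible point $\sigma^*$.

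(c) If $G$ has no $K_h$ minor, there is a constant $C=C(\Delta,M,h)$ such that, for all $n$ and all $t\ge2$,

$$\frac1n\,\mathbb E\,D(\bar\sigma(t))\le C\,\frac{\log^{12}t}{\sqrt t}. \tag{12}$$

The expected average gap of $\bar\sigma(t)$ obeys the same bound, multiplied by $\Delta+1$.

*Proof.* (a) Let $t$ lie in epoch $k>k_0$. By Eq. (7), there have been $O(T_{k-1})$ learning steps, while $t\ge(k-1)T_{k-1}$ and $k=\Theta(\log t)$.

(b) Fix the CLA and consider the ideal run. By Eq. (9), for large $k$ the kept terms are exactly the nonzero nonconstant terms of $\psi$. All strengths are then at least $c2^k$, where $c>0$ depends on the rules. Demands are at most $n(1+\Delta2^k)$, while every link has capacity at least $c^24^k$.

For large $k$, every set connected by links is therefore routable, and adjacent clusters always satisfy $w(A,B)\ge|A|$. Clusters are never split, and each cluster that has a neighbor joins another with probability $1/4$. So the number of clusters, minus the number of components of the link graph, shrinks in expectation by a factor of at most $3/4$ per phase.

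The final clusters are thus the components of the link graph, except with probability at most $n(3/4)^{k^2}$. By Lemma 3, the real and ideal anchors agree except with probability at most $n2^{-k}$. By the Borel–Cantelli lemma, almost surely both statements hold in all late epochs.

Up to a constant, $\psi$ is a sum of functions $\psi_B$ over the components $B$. The root of $B$ knows $\psi_B$ to within $2^{p+1}\varepsilon|B|$, so the new anchors have deficit at most $2^{p+3}\varepsilon n$. Since $D$ takes finitely many values, they maximize $\psi$ once $k$ is large. Anchors that maximize $\psi$ pass the test in the final stage and are retained. The anchors are therefore eventually constant, and part (a) gives the claim about frequencies.

(c) In the ideal run, let $\tilde\psi$ be the sum of the kept terms that lie inside single final clusters. Every other kept term involves both ends of a cut link $e$ and has $|c_S|\le2\varepsilon L_e$. Each link belongs to at most $2^p$ kept terms. Together with Eq. (9), this gives

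$$\big|\psi-\hat\psi(\emptyset)-\tilde\psi\big|\le2^{p+1}\varepsilon(n+W)$$

on all configurations. The new anchors maximize $\tilde\psi$ to within $2^{p+2}\varepsilon n$. Their deficit is therefore at most $2^{p+2}\varepsilon(2n+W)$.

Each cell whose real anchor differs from its ideal anchor adds at most 1 to the deficit. By Lemmas 3 and 6, the real anchors produced in epoch $k$ have expected deficit $O(2^{-k}n)$, provided that $k$ is large in terms of $\Delta$, $M$ and $h$.

If $t$ lies in epoch $k$, the anchors come from epoch $k-1$ or $k$, and $t=O(k^{23}4^k)$. Hence $2^{-k}=O(t^{-1/2}\log^{12}t)$. The earlier epochs are absorbed into $C$, because $D\le n$. The claim about gaps follows from Eq. (2). ∎

The standard two-point argument shows that the power of $t$ in Eq. (12) is the best possible.

**Theorem 2.** Fix any graph and any $t\ge1$. For every procedure that outputs a configuration $\bar\sigma$ after $t$ steps, even a centralized one, there are potential local rules with two super-actions per cell for which $\mathbb E\,D(\bar\sigma)\ge n/(16\sqrt t)$.

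*Proof.* Let $\zeta=1/(8\sqrt t)$. Give the two super-actions of each cell independent Bernoulli rewards with means $\frac12\pm\zeta$, regardless of the neighbors. Choose the better super-action of each cell independently and uniformly. These rules have the potential $\sum_iu_i$.

Consider two environments that differ only at cell $i$. The relative entropy between their laws of observations is at most $4t\zeta^2/(\frac14-\zeta^2)\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Hence the output is wrong at cell $i$ with average probability at least $\frac14$. Each wrong cell adds $2\zeta$ to the deficit, so the deficit averaged over the rules is at least $n\zeta/2$. ∎

For comparison, consider logit dynamics with a fixed inverse temperature $\beta$, lazy or not, and a target deficit of $\varepsilon\le1/8$ per cell. An isolated cell whose two rewards differ by $4\varepsilon$, started at the worse action, requires $\beta\ge(\ln3)/(4\varepsilon)$. Now take two cells with common reward $1$ at $(1,1)$, $\frac12$ at $(0,0)$, and $0$ otherwise. They leave $(0,0)$ with probability at most $2e^{-\beta/2}$ per step. So any $\beta$ that serves both examples needs $\exp(\Omega(1/\varepsilon))$ steps.

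### 4.4. On the computational complexity of SCLA

Theorem 1 counts interactions with the environment. The codebooks, partitions and cluster maximizers are found by exhaustive search, and some superpolynomial computation is necessary unless NP ⊆ BPP.

To see this, take a planar graph of degree at most 3 with super-actions 0 and 1. Let action 0 pay $5/6$, and let action 1 pay $1-j/3$, where $j$ is the number of neighbors playing 1. Then $6\psi$ can be taken to be the number of cells playing 1, minus twice the number of edges between them. Its maximum is the independence number, which is NP-hard to compute on these graphs [22].

Here $D$ is a multiple of $1/6$. A bound $\mathbb E\,D=O(nt^{-c})$ with $c>0$ would thus yield an exact maximizer, with probability at least $2/3$, after polynomially many steps. No scheme with such a bound can be simulated in polynomial time unless NP ⊆ BPP.

## 5. Case study: distributed channel assignment

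In the application of [3], each node of a conflict graph has at most $K$ radios. It tunes them to distinct channels from a bounded list or leaves them idle. Let $N(\sigma)$ count the tuned radios whose channel is used by no neighbor, and let $N^*$ be its maximum.

We use a graded reinforcement in place of the binary one in [3], so that the rules have an exact potential. A tuned radio receives mean reinforcement $1-j/\Delta$, where $j$ neighbors use its channel. An idle radio receives $1-1/(2\Delta)$. After division by $K$, the potential is

$$\psi=\frac{U-2Q}{2\Delta K},$$

where $U$ counts the tuned radios and $Q$ counts the conflicting pairs of radios. We always have $N\ge U-2Q$. Idling the conflicting radios of an optimal assignment shows that $\max(U-2Q)=N^*$. Therefore $N^*-N(\sigma)\le2\Delta K\,D(\sigma)$.

By Theorem 1, the anchors almost surely settle on an optimal assignment on every finite conflict graph. On bounded-degree planar conflict graphs, such as the hexagonal cell layout, the expected shortfall per node is $O(t^{-1/2}\log^{12}t)$, whatever the size of the network.

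## 6. Discussion

SCLA is meant for engineered systems in which all cells follow the protocol and share a clock. It offers no guarantee against a cell that deviates. The rate in Eq. (12) concerns the anchors and does not bound the loss incurred during the signalling steps. No attempt was made to optimize the power of the logarithm or the constant, which is at least exponential in $\Delta$.

Some restriction on the graph is needed for a size-independent rate. On non-amenable families of bounded degree, local procedures cannot be nearly efficient even in the coordination game with randomly labelled actions [11]. Between these families and the minor-free ones lie three-dimensional lattices, grids with the Moore neighborhood, and general unit-disk graphs of bounded degree. Part (b) of Theorem 1 covers them, but part (c) does not.

## 7. Conclusion

This paper strengthened the convergence theorem for multi-reinforcement CLA with potential local rules. Cells that observe only their own reinforcements can settle almost surely on one global maximizer of the potential. On bounded-degree graphs excluding a fixed minor, the expected deficit per cell of their anchors falls as $t^{-1/2}$ up to logarithmic factors, which is the optimal rate for a single automaton. It remains open whether this rate holds on higher-dimensional lattices, and whether it can be attained for the average deficit of the super-actions actually played.
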